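# The Limits of Shrinking for the Γ-Robust Network Loading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tight robust metric inequalities are expensive to compute, so they are separated on shrunken networks in practice. In this paper, we determine what shrinking loses for the Γ-robust network loading problem with static routing and splittable flows on undirected networks with $n$ nodes. We consider the relaxation formed by all valid inequalities of all networks obtained by merging the nodes into at most $p$ classes, which need not be connected. With Γ part of the input, its worst-case gap is $\Theta(\log(2n/p))$. Hence, for fixed $\varepsilon>0$, shrunken networks with $n^{1-\varepsilon}$ nodes improve on the worst case of cutset inequalities by at most a constant factor. The lower bound persists if all shrunken networks of treewidth less than $p$ are admitted. On planar networks, in contrast, the worst-case gap is $\Theta(\log n/\log p)$ for $\log n\le p\le n$. For the classical problem without uncertainty, we determine the worst-case gap up to a factor of order $\log\log(4p)$.

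**Keywords:** metric inequalities, partition inequalities, network loading, robust optimization, shrinking

## 1 Introduction

The *Network Loading Problem* (NLP) asks for cheapest integer link capacities that carry a given traffic. In its Γ-robust version, based on the uncertainty model of Bertsimas and Sim [7], one routing has to remain feasible whenever at most Γ demands rise to their peak values. Claßen, Koster, Kutschka and Tahiri [12] showed that *robust metric inequalities* (RMIs) formulate this problem in the capacity space. Extending work of Avella et al. [5], they also showed that the *tight* RMIs describe the integer hull.

The right hand side of a tight RMI is the optimum of another network loading problem. The heuristics in [12] therefore shrink the network first and separate on the small network. The same idea underlies cutset inequalities, the robust 3-partition inequalities of Mattia and Poss [21], and the partition facets of Agarwal [1, 2]. This raises the question of how large the shrunken networks must be before their inequalities approximate the original problem well.

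For cuts, the answer is known. Leighton and Rao [19] exhibited a gap of $\Omega(\log n)$ on expanders. Goyal et al. [14] obtained the same gap for a single-sink instance with Γ-robust demands, in fact between static and dynamic routing. Tree embeddings [13] give a matching upper bound, following Awerbuch and Azar [6] and an observation of Gupta reported in [14].

For shrunken networks with $p$ nodes, the flow-cut theorem of Linial et al. [20] turns the example of [19] into a lower bound of $\Omega(\log n/\log p)$. We are not aware of a stronger published bound. It leaves open whether shrunken networks with $n^{0.01}$ nodes already give a constant gap.

**Our contribution** We show that they do not, and that $p=\Omega(n)$ is necessary. For the relaxation formed by all valid inequalities of all shrunken networks with at most $p$ nodes, $2\le p\le n$, we prove the following worst-case gaps. In the robust cases, the worst case is also taken over Γ.

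| Problem | Lower bound | Upper bound |
|---|---|---|
| Γ-robust NLP | $\Omega(\log(2n/p))$ | $O(\log(2n/p))$ |
| Γ-robust NLP, planar, $p\ge\log n$ | $\Omega(\log n/\log p)$ | $O(\log n/\log p)$ |
| classical NLP | $\Omega(\log(2n/p)/\log\log(4p))$ | $O(\log(2n/p))$ |

The first lower bound uses Γ of order $n/p$. It holds even against shrunken networks of any size whose treewidth is less than $p$. The second uses series-parallel networks and $\Gamma\le\log n$. Each lower bound is witnessed by an integer point, so neither branching nor further rounding of these inequalities reduces the gap.

Two points concern the scope of these results. First, the relaxation does not include the RMIs of the unshrunken network: the bounds measure how far shrinking can replace them. Second, we allow arbitrary node sets to be merged. The lower bounds therefore also cover shrinking by edge contractions, whereas the upper bounds use this freedom.

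Section 2 defines the relaxation. Section 3 treats the classical NLP, Section 4 the Γ-robust NLP, and Section 5 planar networks. Section 6 lists the remaining questions.

## 2 Shrunken Networks

An instance $I$ consists of a connected undirected graph $G=(V,E)$ with $n$ nodes, an integer $\Gamma\ge0$, and a set $K$ of commodities. Commodity $k$ has end nodes $s^k,t^k$, a nominal demand $\bar d^k\ge0$ and a deviation $\hat d^k\ge0$. A routing is a unit $s^k$–$t^k$ flow for each $k$. We write $f_e^k$ for its value on edge $e$, and $f_e=(f^k_e)_{k\in K}$. A vector $x\in\mathbb R_+^E$ is *feasible* if some routing satisfies

$$\Lambda(f_e):=\sum_{k\in K}\bar d^kf_e^k+\max_{Q\subseteq K,\,|Q|\le\Gamma}\ \sum_{k\in Q}\hat d^kf_e^k\ \le\ x_e\qquad\forall e\in E. \tag{1}$$

Let $P(I)$ be the convex hull of the feasible integer vectors. The classical NLP is the case $\hat d=0$.

The function $\Lambda$ is monotone and subadditive. Hence, we may route along walks and shorten them to paths afterwards. We may also merge parallel edges, adding their capacities. For lengths $\ell:E\to\mathbb R_+$, we denote the shortest path distance by $\ell(u,v)$. The set of edges leaving $S\subseteq V$ is $\delta(S)$. Logarithms are to base 2 unless indicated otherwise.

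Let $\mathcal V$ be a partition of $V$. The *shrunken instance* $I/\mathcal V$ arises by identifying each class to a node, deleting loops and merging parallel edges. As in [12], commodities are not aggregated. A commodity whose ends coincide needs no flow. The vector $x/\mathcal V$ assigns to each edge the total capacity of the edges merged into it.

**Definition 2.1.** Let $P^p(I)$ be the set of all $x\in\mathbb R_+^E$ with $x/\mathcal V\in P(I/\mathcal V)$ for every partition $\mathcal V$ with at most $p$ classes. For costs $\kappa\in\mathbb R_+^E$, let

$$\operatorname{gap}_p(I,\kappa)=\frac{\min\{\kappa x:x\in P(I)\}}{\min\{\kappa x:x\in P^p(I)\}},$$

where $0/0=1$.

A routing in $G$ induces one in each shrunken network. Thus $P(I)\subseteq P^p(I)$, and the gap is at least 1. By [12, Corollary 3.6], $P^p(I)$ is described by nonnegativity and the tight RMIs of the shrunken networks. Our proofs use only the definition.

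**Metric inequalities** In the classical case, feasibility is characterized as follows.

**Theorem 2.2** (Iri [16], Onaga and Kakusho [22]). *If $\hat d=0$, then $x$ is feasible if and only if $\sum_e\ell(e)x_e\ge\sum_k\bar d^k\ell(s^k,t^k)$ for all $\ell:E\to\mathbb R_+$.*

In the robust case, we only need the RMI with unit lengths. The next bound corresponds to a particular solution of the linear program (9) in [12].

**Lemma 2.3.** *Let $E_k\subseteq E$, $k\in K$, be sets such that every edge lies in at most Γ of them. If every $s^k$–$t^k$ path contains at least $r_k$ edges of $E_k$, then every feasible $x$ satisfies $\sum_ex_e\ge\sum_k\hat d^kr_k$.*

*Proof.* By (1), $x_e\ge\sum_{k:\,e\in E_k}\hat d^kf_e^k$. Sum over $e$ and use $\sum_{e\in E_k}f^k_e\ge r_k$. □

**Expanders** There is an integer $D\ge3$ such that, for every $n\ge2$, some graph $G_0=(V,E_0)$ with $n$ nodes and maximum degree at most $D$ satisfies

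$$|\delta(S)|\ge\min\{|S|,\,n-|S|\}\qquad\forall S\subseteq V; \tag{2}$$

see Bollobás [8], and take complete graphs for small $n$. We fix $D$ and $G_0$ throughout. For $0<\alpha\le1$, inequality (2) gives

$$|\delta(S)|\ge\alpha|S|\qquad\text{whenever }|V\setminus S|\ge\alpha n. \tag{3}$$

Let $\psi:V\to\mathbb R$ be at most $\mu$ on at least $\alpha n$ nodes. Applying (3) to the sets $\{v:\psi(v)>\theta\}$ and integrating over $\theta\ge\mu$ yields

$$\sum_{v\in V}\max\{\psi(v)-\mu,0\}\le\frac1\alpha\sum_{uv\in E_0}|\psi(u)-\psi(v)|. \tag{4}$$

We also use a simple count. In a graph of maximum degree at most $\Delta$, with $\Delta\ge3$, at most $\Delta^r/2$ nodes lie within $r-1$ hops of a given node.

## 3 The Network Loading Problem

We start with the classical problem, for which we add random edges to $G_0$. A pseudometric on $V$ *has at most $p$ points* if it has the form $\sigma(u,v)=\sigma'(\phi(u),\phi(v))$ for a map $\phi:V\to\{1,\dots,p\}$ and a pseudometric $\sigma'$.

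The following lemma is a Poincaré inequality. Altschuler et al. [4] prove such an inequality for a random regular graph and a target metric fixed in advance. We need one graph that works for all targets with $p$ points, and obtain it by replacing each target by a sparse spanner.

**Lemma 3.1.** *Let $n\ge4$, $2\le p\le n$, $m=\lceil30\log p\rceil$ and $\nu=\lceil\log p/\log(2n/p)\rceil$. There are permutations $\pi_1,\dots,\pi_m$ of $V$ such that every pseudometric $\sigma$ with at most $p$ points satisfies*

$$\frac mn\sum_{\{u,v\}\subseteq V}\sigma(u,v)\ \le\ 12\nu\sum_{i=1}^m\sum_{v\in V}\sigma(v,\pi_i(v))+64m\sum_{uv\in E_0}\sigma(u,v). \tag{5}$$

*Proof.* For a map $\phi:V\to\{1,\dots,p\}$ and a graph $F$ on $\{1,\dots,p\}$ with at most $3n$ edges, let $W(\phi,F)$ be the set of ordered pairs $(u,v)\in V^2$ whose images are within $2\nu+1$ hops in $F$. There are at most $p^n\cdot p^{6n}$ such sets. We say that a permutation $\pi$ *hits* $W$ if at least $b=\lceil n/2\rceil$ of the pairs $(v,\pi(v))$ lie in $W$.

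Suppose $|W|\le n^2/64$. Since $n!/(n-b)!\ge(n/\mathrm e)^b$, a uniformly random permutation hits $W$ with probability at most

$$\binom{|W|}{b}\frac{(n-b)!}{n!}\le\Big(\frac{\mathrm e^2|W|}{bn}\Big)^b\le\Big(\frac{\mathrm e^2}{32}\Big)^b\le2^{-n}.$$

Thus, at least half of $m$ independent permutations hit $W$ with probability at most $2^m2^{-nm/2}\le2^{-nm/4}<p^{-7n}$. By a union bound, we can fix $\pi_1,\dots,\pi_m$ such that every set $W(\phi,F)$ hit by at least half of them has more than $n^2/64$ elements.

Now let $\sigma$ be given by $\phi$ and $\sigma'$, and let $a$ be the average of the $mn$ values $\sigma(v,\pi_i(v))$. Join two elements of $\{1,\dots,p\}$ if their $\sigma'$-distance is at most $4a$. By Althöfer et al. [3], every graph with $p$ nodes has a subgraph $F$ with at most $p\lceil p^{1/\nu}\rceil$ edges in which formerly adjacent nodes are within $2\nu+1$ hops. Here $p\lceil p^{1/\nu}\rceil\le2n+p\le3n$.

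At least half of the permutations have average value at most $2a$. For each of these, at least half of the values are at most $4a$, so it hits $W(\phi,F)$. Consequently $|W(\phi,F)|>n^2/64$. Every pair in $W(\phi,F)$ has $\sigma$-distance at most $4a(2\nu+1)\le12\nu a$. Hence, some node $o$ has more than $n/64$ nodes within distance $12\nu a$. Applying (4) to $\psi=\sigma(o,\cdot)$ gives

$$\sum_{v\in V}\sigma(o,v)\le12\nu an+64\sum_{uv\in E_0}\sigma(u,v).$$

By the triangle inequality, the left hand side of (5) is at most $m\sum_v\sigma(o,v)$, which proves (5). □

**Theorem 3.2.** *For all $2\le p\le n$, there is an instance of the classical NLP with $n$ nodes and unit costs such that*
$$\operatorname{gap}_p=\Omega\Big(\frac{\log(2n/p)}{\log\log(4p)}\Big).$$

*Proof.* We may assume $n\ge4$. Take the permutations of Lemma 3.1. Install $64m$ units on each edge of $G_0$. For all $i$ and $v$ with $\pi_i(v)\neq v$, install $12\nu$ units on an edge between $v$ and $\pi_i(v)$. Merging parallel edges, we obtain a graph $G$ and an integer vector $\tilde x$ of total value at most $(12\nu+32D)mn$. Every unordered pair of nodes has demand $m/n$.

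Any length function on a shrunken graph with at most $p$ nodes induces, by shortest paths, a pseudometric on $V$ with at most $p$ points. By (5) and Theorem 2.2, the integer vector $\tilde x/\mathcal V$ is feasible for every such shrinking. Hence $\tilde x\in P^p(I)$.

The maximum degree of $G$ is at most $\Delta=D+2m$. Let $r=\max\{1,\lfloor\log_\Delta n\rfloor\}$. At least $n^2/4$ pairs are $r$ or more hops apart, so every feasible vector has total value at least $mnr/4$. The gap is therefore $\Omega(r/\nu)$. The claim follows from $r\ge\frac12\log_\Delta n$, $\log\Delta=O(\log\log(4p))$ and $\nu\le\log(2n)/\log(2n/p)$. □

## 4 The Γ-Robust Network Loading Problem

### 4.1 A lower bound

In the robust setting, the factor $\log\log(4p)$ disappears. The reason is that arbitrarily many commodities with unit deviation and no nominal demand can share Γ edge-disjoint paths of capacity one. In a graph of small degree, such path systems do not exist. Shrinking creates them.

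**Theorem 4.1.** *Let $a=2(D+1)$ and let Γ be an integer with $D\le\Gamma\le n/(ap)$. There is an instance $I$ on $G_0$ with $n$ commodities, $\bar d=0$ and $\hat d=1$ such that*

- *every feasible $x$ satisfies $\sum_ex_e\ge n\lfloor\log_D\Gamma\rfloor$,*
- *the constant vector $\tilde x=2a+1$ satisfies $\tilde x/\mathcal V\in P(I/\mathcal V)$ whenever the shrunken graph has treewidth less than $p$. In particular, $\tilde x\in P^p(I)$.*

*Proof.* Let $r=\lfloor\log_D\Gamma\rfloor$. At most $\Gamma/2\le n/2$ nodes lie within $r-1$ hops of any node. Consider the bipartite graph on two copies of $V$ that joins nodes at least $r$ hops apart. It has minimum degree at least $n/2$, and thus a perfect matching. This gives a permutation $\tau$ of $V$, and we create the commodities $(v,\tau(v))$, $v\in V$.

For the first claim, we use a ball counting argument as in [14]. Let $E_k$ consist of the edges with an end within $r-1$ hops of $s^k$. The first $r$ edges of every $s^k$–$t^k$ path lie in $E_k$. Since the sources are distinct, every edge lies in at most $2\cdot\Gamma/2$ of these sets. Lemma 2.3 gives the claim.

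For the second claim, let the shrunken graph of $\mathcal V$ have treewidth less than $p$. Call a class *large* if it has at least Γ nodes, and let $B$ be the union of the large classes. We first show

$$|B|\ge n/a. \tag{6}$$

A node-weighted graph of treewidth less than $p$ has a set of at most $p$ nodes whose removal leaves only components of at most half the total weight [23]. Weight each class by its size, and let $X\subseteq V$ be the union of the removed classes. Every component $C$ of $G_0-X$ has at most $n/2$ nodes. By (2), at least $|C|$ edges join it to $X$. Summing over the components gives $n-|X|\le D|X|$, that is, $|X|\ge2n/a$. The classes in $X$ that are not large contain at most $p\Gamma\le n/a$ nodes. This proves (6).

By (3) and (6), every $S\subseteq V\setminus B$ satisfies $a|\delta(S)|\ge|S|$. The max-flow min-cut theorem thus provides paths $P_v$ from each $v\in V$ to $B$ such that every edge lies on at most $a$ of them. For $v\in B$, the path is trivial.

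Now identify the classes, but keep parallel edges distinct. A cut separating two large classes has at least Γ nodes of $G_0$ on each side, and hence at least Γ edges. By Menger's theorem, any two large classes are joined by Γ edge-disjoint paths.

We route commodity $k=(v,\tau(v))$ in three parts. It first follows $P_v$ to a large class. It is then split evenly over Γ edge-disjoint paths to the class in which $P_{\tau(v)}$ ends, unless the two classes coincide. Finally, it follows $P_{\tau(v)}$ backwards. Therefore,

$$f^k_e\le\mathbf 1[e\in P_v]+\mathbf 1[e\in P_{\tau(v)}]+\frac1\Gamma .$$

The sum over any Γ commodities is at most $2a+1$. Merging parallel edges shows that the integer vector $\tilde x/\mathcal V$ is feasible. □

Planar graphs with at most $n$ nodes have treewidth $O(\sqrt n)$. Hence, Theorem 4.1 leaves a gap of $\Omega(\log n)$ even if the inequalities of all planar shrunken networks, of any size, are used.

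**Remark 4.2.** Claßen et al. [12, Section 3] also consider a simpler generalization of the metric inequalities. For our instance it reads
$$\sum_e\ell(e)x_e\ge\sum_{k\in Q}\ell(s^k,t^k)\qquad\text{for all }\ell\text{ and all }|Q|\le\Gamma .$$
If $\Gamma\le\sqrt n$ and $n$ is large, then $\tilde x$ satisfies all these inequalities of the *unshrunken* network as well.

To see this, write $\ell(E)=\sum_e\ell(e)$. By [19], condition (2) implies $\sum_{u,v}\ell(u,v)\le Cn\log n\cdot\ell(E)$ for an absolute constant $C$. So some node $o$ has at least half of all nodes within distance $\mu=2C\ell(E)\log n/n$. Each node is an end of two commodities. By (4), the right hand side is thus at most $2\Gamma\mu+4\ell(E)\le5\ell(E)$. Capping Γ at $\sqrt n$ changes $\log\Gamma$ by at most a constant factor, so adding these inequalities does not change the order of the lower bound.

### 4.2 A matching upper bound

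Fix $x\in P^p(I)$ with $p\ge2$. We construct a feasible integer vector whose cost is a bounded multiple of $\kappa x$. We may assume $\kappa>0$, since otherwise we add $\varepsilon$ to all costs and let $\varepsilon$ tend to zero. Then the shortest path distance $\kappa(u,v)$ is a metric on $V$.

For a map $g:V\to V$, let $\operatorname{opt}(g)$ be the optimal cost of integer capacities in $G$ when each commodity $k$ is moved to $(g(s^k),g(t^k))$. Our aim is to bound $\operatorname{opt}(\mathrm{id})$.

**Lemma 4.3.**

(i) *If $h:V\to V$ takes at most $p$ values, then $\operatorname{opt}(h)\le\sum_{uv\in E}x_{uv}\,\kappa(h(u),h(v))$.*

(ii) *Let $g:V\to V$, $A\subseteq V$ and $c\in V$. Let $g'$ equal $c$ on $A$ and $g$ elsewhere. Let $h$ equal $g$ on $A$ and $c$ elsewhere. Then $\operatorname{opt}(g)\le\operatorname{opt}(g')+\operatorname{opt}(h)$.*

(iii) *If $g$ and $g'$ are constant on each class of a partition $\mathcal Q$, then*
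$$\operatorname{opt}(g)\le\operatorname{opt}(g')+\sum_{A\in\mathcal Q}\kappa(g(A),g'(A))\sum_{e\in\delta(A)}x_e .$$

*Proof.* (i) Let $\mathcal V$ consist of the fibres of $h$, and name each class by its value. Give an edge $zz'$ of the shrunken graph the cost $\kappa(z,z')$. Since $x/\mathcal V\in P(I/\mathcal V)$, some feasible integer vector $y$ for $I/\mathcal V$ costs no more than $x/\mathcal V$. Install $y_{zz'}$ units along a shortest $z$–$z'$ path in $G$, and send the flow of the edge $zz'$ along that path. The result is feasible by the subadditivity of $\Lambda$.

(ii) Add optimal capacities for $g'$ and $h$. A commodity with both original ends in $A$ uses its flow for $h$. One with no end in $A$ uses its flow for $g'$. Every other commodity uses the concatenation of its two flows at $c$.

(iii) Apply (ii) to one class $A$ after the other, with $c=g'(A)$. Each resulting map $h$ takes at most two values, so (i) applies. □

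For an integer $1\le t\le n$, let $\varrho_t(u)$ be the least radius for which the closed $\kappa$-ball around $u$ contains at least $t$ nodes. We call this ball the *$t$-ball* of $u$. Fewer than $t$ nodes have distance less than $\varrho_t(u)$ from $u$. Moreover, $\varrho_t$ is 1-Lipschitz, that is, $|\varrho_t(u)-\varrho_t(v)|\le\kappa(u,v)$. The next lemma gives the density nets of Chan et al. [10].

**Lemma 4.4.** *Every $S\subseteq V$ has a subset $Z$ with pairwise disjoint $t$-balls such that $\kappa(u,Z)\le2\varrho_t(u)$ for all $u\in S$.*

*Proof.* Scan $S$ by nondecreasing $\varrho_t$, and keep a node if its ball misses the balls of all nodes kept so far. A rejected node $u$ has distance at most $\varrho_t(u)+\varrho_t(z)\le2\varrho_t(u)$ from some kept node $z$. □

We now move all commodities to a net of at most $p$ nodes, and solve one shrunken instance there. The moves follow the random partitions of [9, 13], stopped at balls of $n/p$ nodes. Charikar et al. [11] use a similar division into a net and small balls for local-global metric embeddings.

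**Theorem 4.5.** *For $2\le p\le n$, every instance with $n$ nodes and every $\kappa\ge0$ satisfy $\operatorname{gap}_p(I,\kappa)=O(\log(2n/p))$.*

*Proof.* The case $p=n$ is trivial. Otherwise, let $t=\lceil n/p\rceil\ge2$ and $\varrho=\varrho_t>0$. Lemma 4.4 with $S=V$ gives a set $Z$ with $|Z|\le n/t\le p$.

Choose a uniformly random order of $V$ and, independently, a uniform $U\in(0,1)$. For $j\ge0$, put $r_j=2^{-j-U}$, and let $g_j(u)$ be the first node within distance $r_j\varrho(u)$ of $u$. Then $g_J=\mathrm{id}$ for a sufficiently large $J$. Let $g_{-1}(u)$ be the node of $Z$ nearest to $g_0(u)$, with ties broken in a fixed way. Since $r_0\ge1/2$, we have

$$\kappa(g_j(u),g_{j-1}(u))\le5r_j\varrho(u)\quad(j\ge0),\qquad\kappa(u,g_{-1}(u))\le6r_0\varrho(u). \tag{7}$$

For $j=J,\dots,0$, apply Lemma 4.3(iii) to $g_j$, $g_{j-1}$ and the partition of $V$ by the values of $(g_0,\dots,g_j)$. Then apply Lemma 4.3(i) to $g_{-1}$. Together, this bounds $\operatorname{opt}(\mathrm{id})$ by a sum $\sum_{uv\in E}c_{uv}x_{uv}$.

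Fix an edge $uv$ and put $\omega=\varrho(u)+\varrho(v)$. Let $j^*\ge0$ be the least index with $g_{j^*}(u)\ne g_{j^*}(v)$. The edge is cut only by the partitions with $j\ge j^*$. By (7), these contribute at most $10r_{j^*}\omega$ to $c_{uv}$. The last step contributes nothing unless $j^*=0$, and then at most $\kappa(u,v)+6r_0\omega$. Hence,

$$c_{uv}\le\kappa(u,v)+16\,r_{j^*}\,\omega . \tag{8}$$

It remains to estimate $\mathbb E\,r_{j^*}$. For $w\in V$, let
$$a_w=\min\{1,\kappa(u,w)/\varrho(u)\},\qquad b_w=\min\{1,\kappa(v,w)/\varrho(v)\}.$$
The function $\min\{\varrho(\cdot),\kappa(\cdot,w)\}$ is 1-Lipschitz, so
$$\varrho(u)|a_w-b_w|\le|\varrho(u)a_w-\varrho(v)b_w|+b_w|\varrho(u)-\varrho(v)|\le2\kappa(u,v).$$
By symmetry, $\omega|a_w-b_w|\le4\kappa(u,v)$.

Fewer than $2t$ nodes satisfy $\min\{a_w,b_w\}<1$. Number them $w_1,w_2,\dots$ by nondecreasing value of this minimum. Suppose $g_j(u)\ne g_j(v)$, and let $w_i$ be the first node in the random order whose minimum is at most $r_j$. Then $r_j$ lies between $a_{w_i}$ and $b_{w_i}$, since otherwise both $u$ and $v$ would choose $w_i$. Furthermore, $w_i$ precedes $w_1,\dots,w_{i-1}$ in the random order. This event has probability $1/i$ and is independent of $U$.

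For an interval $Y\subseteq[0,1]$, we have
$$\mathbb E\sum_{j\ge0}r_j\mathbf 1[r_j\in Y]=\int_0^\infty2^{-s}\,\mathbf 1[2^{-s}\in Y]\,ds=\frac{|Y|}{\ln2}.$$
Therefore,
$$\omega\,\mathbb E\,r_{j^*}\le\sum_i\frac{\omega|a_{w_i}-b_{w_i}|}{i\ln2}\le\frac{4(1+\ln(2t))}{\ln2}\,\kappa(u,v).$$
By (8) and $\kappa(u,v)\le\kappa_{uv}$, taking expectations gives $\operatorname{opt}(\mathrm{id})=O(\log(2t))\,\kappa x$. □

**Corollary 4.6.** *For $2\le p\le n$, the worst-case value of $\operatorname{gap}_p$ over all instances with $n$ nodes and all Γ is $\Theta(\log(2n/p))$.*

*Proof.* The upper bound is Theorem 4.5. If $n/p<aD$, the trivial lower bound 1 suffices. Otherwise, use Theorem 4.1 with $\Gamma=\lfloor n/(ap)\rfloor$ and unit costs. The vector $\tilde x$ costs at most $(2a+1)Dn/2=O(n)$. □

## 5 Planar Networks

The examples so far are expanders, whereas communication backbones are often close to planar. On planar networks, larger shrunken networks do pay off. In particular, $n^\varepsilon$ nodes suffice for a gap of $O(1/\varepsilon)$.

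### 5.1 A lower bound

We use a wide version of the diamond graphs, a standard source of lower bounds for tree embeddings [15]. In a shrunken network, most commodities can again share paths. The width leaves room to route the few others disjointly.

**Theorem 5.1.** *Let $p\ge2$ and $\Gamma\ge1$. There is an instance on a series-parallel graph with at most $(2\Gamma p^2)^\Gamma$ nodes and unit costs such that $\operatorname{gap}_p\ge\Gamma/6$.*

*Proof.* Put $w=\Gamma p^2$. Let $H_0$ be a single edge, whose ends are its terminals. The graph $H_i$ consists of two terminals joined by $w$ parallel *branches of level $i$*, each of which is two copies of $H_{i-1}$ in series. By induction, $H_i$ has $(2w)^i$ edges, its terminals are $2^i$ hops apart, and they are joined by $w^i$ edge-disjoint paths. Let $G=H_\Gamma$. This graph is connected and contains a cycle, so it has at most $(2w)^\Gamma$ nodes.

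For every branch in $G$, of level $i$ say, we create a commodity $k$ of level $i$. Let $E_k$ be the edge set of the branch, and let $C_k$ be the first of its two copies of $H_{i-1}$. The commodity joins the terminals of $C_k$, and has $\bar d^k=0$ and $\hat d^k=w^{i-1}$.

Every edge lies in exactly Γ of the sets $E_k$. A path for commodity $k$ runs from the middle node of its branch to one of the two ends. It must therefore traverse one of the two copies, using at least $2^{i-1}$ edges of $E_k$. Since $w^{i-1}2^{i-1}=|E_k|/2$, Lemma 2.3 gives $\sum_ex_e\ge\Gamma|E|/2$ for every feasible $x$.

It remains to show that the constant vector $\tilde x=3$ lies in $P^p(I)$. Identify the classes of a partition with at most $p$ classes, and keep parallel edges distinct. For two classes, let $\lambda$ be the maximum number of edge-disjoint paths between them. A commodity joining these classes is *light* if $\hat d^k\le\lambda/\Gamma$, and *heavy* otherwise.

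Split each light commodity evenly over its $\lambda$ paths. It then puts at most $1/\Gamma$ on each edge, so any Γ light commodities need at most one unit of capacity.

Next, we count the heavy commodities between two fixed classes. The copies $C_k$ of commodities of one level are edge-disjoint, and $C_k$ contains $\hat d^k$ edge-disjoint $s^k$–$t^k$ paths. Hence, the deviations of the commodities of one level between these classes sum to at most $\lambda$. So fewer than Γ of them are heavy, and every heavy one satisfies $\lambda/\Gamma<\hat d^k\le\lambda$. Since $w\ge\Gamma$, this range contains the deviation of at most one level. In total, there are at most $\Gamma\binom p2\le w/2$ heavy commodities.

We route them in $G$ itself. A heavy commodity of level 1 uses the single edge $C_k$. Now let $k$ be heavy of level $i\ge2$. At least $w/2$ of the $w$ branches of $C_k$ contain no copy $C_{k'}$ of another heavy commodity $k'$. These branches provide at least $w^{i-1}/2$ edge-disjoint paths, over which we split $k$ evenly. This puts at most 2 on each edge. The copies $C_k$ are distinct, and any two are nested or edge-disjoint. Thus no edge is used by two heavy commodities, and capacity 3 suffices. □

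### 5.2 A matching upper bound

We use the following decomposition theorem.

**Theorem 5.2** (Klein et al. [17]; see also [9]). *For every graph $M$, there is a constant $\gamma\ge1$ with the following property. If $G$ has no $M$-minor, $\kappa>0$ and $\Delta>0$, then there is a random partition of $V$ into classes of $\kappa$-diameter at most $\Delta$ that separates any two nodes $u,v$ with probability at most $\gamma\kappa(u,v)/\Delta$.*

Here, diameters are measured in all of $G$. We need a version in which the diameter varies over the graph.

**Lemma 5.3.** *In the setting of Theorem 5.2, let $R:V\to\mathbb R_{>0}$ be 1-Lipschitz. There is a random partition in which the class of each node $u$ has diameter less than $R(u)/2$, and*
$$(R(u)+R(v))\Pr[u,v\text{ are separated}]\le14\gamma\,\kappa(u,v)\qquad\forall u,v\in V.$$

*Proof.* Choose $U\in[0,1)$ uniformly. Let $\Delta(u)$ be the largest number of the form $2^{i+U}$, $i\in\mathbb Z$, that is less than $R(u)/2$. Then $\Delta(u)\ge R(u)/4$. For each value of $\Delta$ that occurs, draw a partition from Theorem 5.2. Put two nodes together if they have the same value and lie in the same class of its partition.

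Let $R(u)\ge R(v)$. The values differ with probability at most
$$\min\{1,\log(R(u)/R(v))\}\le3\,\frac{R(u)-R(v)}{R(u)}\le\frac{3\kappa(u,v)}{R(u)}.$$
If they agree, the nodes are separated with probability at most $4\gamma\kappa(u,v)/R(u)$. Multiplying the sum by $2R(u)$ gives the claim. □

In the next proof, the number of nodes in a ball grows by a factor $p-1$ from one level to the next. Organizing scales by volume in this way is borrowed from the measured descent of Krauthgamer et al. [18]. Shrunken instances allow us to pass each level at constant cost.

**Theorem 5.4.** *Let $2\le p\le n$. If $G$ has $n$ nodes and excludes a fixed minor, then $\operatorname{gap}_p(I,\kappa)=O(\log n/\log p)$ for all demands, Γ and $\kappa\ge0$. The constant depends only on the minor.*

*Proof.* For $p=2$, this follows from Theorem 4.5. Otherwise, fix $x\in P^p(I)$ and $\kappa>0$ as in Section 4.2. Let $q=p-1\ge2$ and $T=\lceil\log_qn\rceil\ge2$. Define the 1-Lipschitz functions

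$$R_{T-1}=\varrho_{q^{T-1}},\qquad R_j=\min\{\varrho_{q^j},\,R_{j+1}/2\}\quad(j=T-2,\dots,0).$$

Then $R_0=0$, and all other $R_j$ are positive. For $0<j<T$, draw a partition $\mathcal P_j$ from Lemma 5.3 with $R=R_j$. Let $\mathcal Q_T=\{V\}$, let $\mathcal Q_j$ be the common refinement of $\mathcal Q_{j+1}$ and $\mathcal P_j$ for $0<j<T$, and let $\mathcal Q_0$ consist of singletons.

Choose a representative node in each class of $\mathcal Q_j$, and let $g_j$ map each node to its representative. Thus $g_0=\mathrm{id}$, $\operatorname{opt}(g_T)=0$, and $\kappa(u,g_j(u))\le R_j(u)$ for $j<T$.

Let $0\le j<T$, and let $S\in\mathcal Q_{j+1}$ have representative $c$. We claim that there is a set $Z_S$ with

$$c\in Z_S,\qquad|Z_S|\le p,\qquad\kappa(u,Z_S)\le2R_j(u)\quad\forall u\in S. \tag{9}$$

If $j+1=T$, Lemma 4.4 with $t=q^j$ gives at most $n/q^j\le q$ nodes, to which we add $c$.

Otherwise, apply Lemma 4.4 with $t=q^j$ to
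$$S'=\{u\in S:\varrho_{q^j}(u)\le R_{j+1}(c)/2\}.$$
The $q^j$-balls of these nodes lie at distance less than $R_{j+1}(c)\le\varrho_{q^{j+1}}(c)$ from $c$. Their union thus has fewer than $q^{j+1}$ nodes, and the lemma selects at most $q$ nodes. Again we add $c$. A node $u\in S\setminus S'$ satisfies $\kappa(u,c)<R_{j+1}(c)/2<\varrho_{q^j}(u)$. Hence $\kappa(u,Z_S)\le2\varrho_{q^j}(u)$ for all $u\in S$. Since also $\kappa(u,c)<R_{j+1}(u)/2$, claim (9) follows.

For $u\in S$, let $z_j(u)$ be the node of $Z_S$ nearest to $g_j(u)$, with ties broken in a fixed way. The map $z_j$ is constant on the classes of $\mathcal Q_j$, and
$$\kappa(g_j(u),z_j(u))\le3R_j(u),\qquad\kappa(u,z_j(u))\le4R_j(u).$$

We pass from $g_j$ to $g_{j+1}$ in two steps. First, we go from $g_j$ to $z_j$ by Lemma 4.3(iii) with the partition $\mathcal Q_j$. Second, we apply Lemma 4.3(ii) to each $S\in\mathcal Q_{j+1}$ and its representative $c$. The resulting map $h$ has its values in $Z_S$, so Lemma 4.3(i) bounds $\operatorname{opt}(h)$.

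Fix an edge $uv$. Put $\omega_j=R_j(u)+R_j(v)$, and let $\xi_j\in\{0,1\}$ indicate that $\mathcal Q_j$ separates $u$ and $v$. The first step contributes at most $3\omega_j\xi_j$ to the coefficient of $x_{uv}$. The second step contributes at most $(\kappa(u,v)+4\omega_j)\xi_j$ if $\xi_{j+1}=0$. If $\xi_{j+1}=1$, then $j+1<T$ and $\xi_j=1$, and it contributes at most $4\omega_j+\omega_{j+1}$. Summing over $j$, the coefficient of $x_{uv}$ in the bound on $\operatorname{opt}(\mathrm{id})$ is at most

$$T\kappa(u,v)+8\sum_{j=1}^{T-1}\omega_j\xi_j\ \le\ T\kappa(u,v)+16\sum_{j=1}^{T-1}\omega_j\,\mathbf 1[\mathcal P_j\text{ separates }u,v].$$

The inequality holds because $\omega_j\le\omega_{j+1}/2$, and $\xi_j=1$ requires that some $\mathcal P_i$ with $i\ge j$ separates $u$ and $v$. By Lemma 5.3, taking expectations gives $\operatorname{opt}(\mathrm{id})\le(1+224\gamma)\,T\,\kappa x$. Finally, $T=O(\log n/\log p)$. □

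**Corollary 5.5.** *For $\max\{2,\log n\}\le p\le n$, the worst-case value of $\operatorname{gap}_p$ over all planar instances with $n$ nodes and all Γ is $\Theta(\log n/\log p)$.*

*Proof.* The upper bound is Theorem 5.4. Let $\Gamma=\lfloor\log n/(4\log p)\rfloor$. If $\Gamma=0$, the trivial lower bound suffices. Otherwise $\Gamma\le p$, so $(2\Gamma p^2)^\Gamma\le p^{4\Gamma}\le n$ and Theorem 5.1 applies. To reach exactly $n$ nodes, we attach pendant edges on which $\tilde x$ is zero. □

## 6 Conclusions

In this paper, we have determined the worst-case strength of the tight RMIs of shrunken networks. For the Γ-robust NLP, the gap is $\Theta(\log(2n/p))$. A constant gap on all instances thus requires keeping a constant fraction of the nodes, however the classes are chosen and however exactly the small problems are solved. In particular, shrinking cannot replace the separation of RMIs on the full network that is developed in [12]. On planar networks, $n^\varepsilon$ nodes suffice for a constant gap.

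We leave three questions open. For the classical NLP, Theorems 3.2 and 4.5 differ by a factor of order $\log\log(4p)$. For planar networks, our bounds need not match when $p<\log n$. Finally, we do not know whether the upper bounds remain true when every class has to be connected.
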